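# Real-time detection of a change-point in a linear expectile model of nearly proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciuperca (2020) found the null limit of an expectile CUSUM monitoring statistic when the number $p$ of explanatory variables is fixed. We find the null distribution of the same statistic for all $p=O(m/\log^a m)$, where $m$ is the number of historical observations and $a$ is an absolute constant. Up to the logarithmic factor, this is the whole range in which the statistic is defined. The errors need only four moments and a bounded density, and the horizon may be infinite. The approximating Wiener process acquires a linear drift, which vanishes for symmetric designs and for the expectile index $1/2$. For other indices and a model with an intercept, the false alarm probability passes from its nominal value to one at an explicit multiple of $\sqrt{m\log m}$, and we give its limit throughout the transition. The results extend to adaptive LASSO residuals. A cross-fitted statistic has the nominal asymptotic size over the whole range.

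**Keywords:** sequential change-point detection; expectile; diverging dimension; leave-one-out; adaptive LASSO.

**Subject Classifications:** 62L10; 62E20; 62J07.

## 1. Introduction

A regression model fitted on past data is often used while new data keep arriving, and an alarm should be raised when its coefficients change. Such a model may have skewed errors and many explanatory variables. The false alarm probability must then be understood when the number of fitted coefficients is large.

We work in the framework of Chu, Stinchcombe and White (1996), with $m$ stable historical observations, and use the boundary functions of Horváth, Hušková, Kokoszka and Steinebach (2004). For the expectile estimator of Newey and Powell (1987), Ciuperca (2020) proposed to monitor the maximum norm of the standardized cumulative scores. Theorem 3.1 of that paper gives the null limit $\sup_t\|W_p(t)\|_\infty/t^\gamma$, with $W_p$ a Wiener process of dimension $p$. A companion result treats adaptive LASSO residuals. Both assume that $p$ is fixed, although the simulations reach $p=250$ with $m=300$.

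Related work falls into three groups. First, the dimension is also fixed in the monitoring theories of Kirch and Tadjuidje Kamgaing (2015) and Gösmann, Kley and Dette (2021), and in the nonlinear expectile model of Ciuperca, Maciak and Pešta (2024).

Second, maximum-norm monitoring in growing dimension was developed by Gösmann, Stoehr, Heiny and Dette (2022) for a closed end and by Bastian, Tieplova, Dörnemann and Kutta (2026) for an open end. These papers concern the mean of an observed vector, so no regression is fitted and no empirical Gram matrix is inverted.

Third, the bias of M-estimators with many parameters has been studied since Huber (1973) and Mammen (1989). For robustified expectile regression, Man, Tan, Wang and Zhou (2024) obtain a Bahadur remainder of order $p/m$, and normal approximation when $p^2=o(m)$. Lin, Su, Mou, Ding and Wainwright (2024) reach about $p=m^{2/3}$ for jackknifed functionals of Z-estimators. El Karoui (2018) and Lei, Bickel and El Karoui (2018) treat $p$ proportional to $m$, under smoothness conditions which the asymmetric expectile loss does not satisfy.

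To our knowledge, the null distribution of the expectile monitoring statistic has not been obtained for diverging $p$. We prove the following.

- For $p=O(m/\log^a m)$, the statistic is approximated in law by $\sup_t\|W_p(t)+tb_m\|_\infty/t^\gamma$, with $b_m$ deterministic. For symmetric designs, and for the index $1/2$, we have $b_m=0$ (Theorem 3.1).
- The critical values of Ciuperca (2020) are valid for every admissible design when $p=o(\sqrt{m\log m})$. At the order $\sqrt{m\log m}$ we give a necessary and sufficient condition, with the exact constant (Theorem 3.2).
- The same conclusions hold for the adaptive LASSO statistic (Theorem 3.4), and cross-fitting removes the drift (Theorem 3.5).

Our assumptions differ from those of Ciuperca (2020) in two respects. The errors have a bounded density. The design is drawn from a sub-Gaussian law, and the approximation holds conditionally on it. It therefore applies to all fixed designs outside a set of vanishing probability, but not to every deterministic design.

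The proof uses leave-one-out comparisons together with an Efron–Stein inequality, as does El Karoui (2018). The Gaussian approximation follows Chernozhukov, Chetverikov and Kato (2013). The main new step is to control, in maximum norm, the residuals which change sign when one observation is deleted.

Section 2 contains the model and two preliminary results. The main theorems are in Section 3, an example is in Section 4, and all proofs are in Section 5.

## 2. Preliminaries and models

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\mathrm{Id}$ for the identity matrix and $\Phi$ for the standard normal distribution function. Square roots of matrices are symmetric. Put
$$\ell=\log m,\qquad \eta=(p/m)^{1/2}.$$
The constant $C$ does not depend on $m$ or $p$, and the exponent $c$ is an absolute constant. Both may change from line to line. Limits are taken as $m\to\infty$.

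The historical and the monitored observations satisfy
$$Y_i=X_i^\top\beta^0+\varepsilon_i\quad(1\le i\le m),\qquad Y_i=X_i^\top\beta_i+\varepsilon_i\quad(m<i\le m+T_m).$$
The dimension $p$, the law of $X_i\in\mathbb R^p$ and the coefficients may depend on $m$. For a fixed index $\tau\in(0,1)$, let
$$\rho_\tau(x)=|\tau-1_{x<0}|x^2,\qquad h(x)=2|\tau-1_{x<0}|,\qquad g(x)=\rho_\tau'(x)=h(x)x .$$
The difference quotients of $g$ lie in $[2\underline c,2]$, where $\underline c=\min(\tau,1-\tau)$. For a constant $K$, we assume the following.

**(A1)** The $X_i$ are i.i.d. The matrix $\Omega=\mathbb E[XX^\top]$ is invertible, with condition number at most $m^K$. The vector $Z=\Omega^{-1/2}X$ satisfies $\mathbb E\exp\{(v^\top Z)^2/K^2\}\le2$ for all unit vectors $v$.

**(A2)** $p=O(m/\ell^a)$, where $a$ is a sufficiently large absolute constant.

**(A3)** The $\varepsilon_i$ are i.i.d. and independent of the design. Their law does not depend on $m$ and has a bounded density, with $\mathbb E\varepsilon^4<\infty$ and $\mathbb Eg(\varepsilon)=0$.

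**(A4)** $T_m\in\mathbb N\cup\{\infty\}$ and $\liminf T_m/m>0$.

Assumption (A1) allows an intercept, as well as dependent and non-centred variables. We do not optimize $a$. The moment conditions in (A3) are those of Ciuperca (2020). Assumption (A4) covers the open-end and closed-end procedures.

Let $\sigma^2=\mathbb Eg(\varepsilon)^2$ and $\mu=\mathbb Eh(\varepsilon)$, and define
$$\kappa=\frac{\mathbb E[h(\varepsilon)g(\varepsilon)]}{\sigma\mu}=\frac{(2\tau-1)\,\mathbb E|g(\varepsilon)|}{\sigma\mu},\qquad b_m^0=\frac{\kappa}{\sqrt m}\,\mathbb E\big[Z\|Z\|^2\big]. \tag{2.1}$$
By the Cauchy–Schwarz inequality, $\|b_m^0\|\le Cp/\sqrt m$.

The expectile estimator $\widehat\beta_m$ minimizes $\sum_{i\le m}\rho_\tau(Y_i-X_i^\top\beta)$. With $\Omega_m=m^{-1}\sum_{i\le m}X_iX_i^\top$, put
$$\delta=\Omega^{1/2}(\widehat\beta_m-\beta^0),\qquad A=\Omega_m^{-1/2}\Omega^{1/2},\qquad M(v)=\mathbb E[g(\varepsilon-Z^\top v)Z].$$
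If no change occurs, $AM(\delta)$ is the mean of a future whitened score given the historical data. Its expansion is our main tool.

**Proposition 2.1.** *Under (A1)–(A3), $\|A-\mathrm{Id}\|+\|\delta\|=O_{\mathbb P}(\eta\ell^c)$. Moreover, there are deterministic vectors $b_m$ such that*
$$\Big\|\sqrt m\,AM(\delta)+\frac1{\sqrt m}\sum_{i=1}^m g(\varepsilon_i)Z_i-\sigma b_m\Big\|_\infty=O_{\mathbb P}(\eta\ell^c+m^{-1/4}), \tag{2.2}$$
$$\|b_m-b_m^0\|_\infty\le C\big(\ell^cp^{3/2}/m+m^{-1/4}\big). \tag{2.3}$$
*If $\tau=1/2$, or if $X$ and $-X$ have the same law, one can take $b_m=0$.*

We test $H_0$: $\beta_i=\beta^0$ for all $i$. Under the alternative $H_1$, we have $\beta_i=\beta^0$ for $i\le m+k_m^0$ and $\beta_i=\beta^1\ne\beta^0$ afterwards.

Fix $\gamma\in[0,1/2)$ and let
$$t_k=\frac k{m+k},\qquad z_k=\sqrt m\Big(1+\frac km\Big)t_k^\gamma,\qquad L_m=\frac{T_m}{m+T_m},$$
with $L_m=1$ if $T_m=\infty$. For $b\in\mathbb R^p$, define
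$$Q_m(b)=\sup_{0<t\le L_m}\frac{\|W_p(t)+tb\|_\infty}{t^\gamma}.$$
Let $\mathcal X=(X_i)_{i\ge1}$. We write $G_m\approx Q_m$ if
$$\sup_x\big|\mathbb P(G_m\le x\mid\mathcal X)-\mathbb P(Q_m\le x)\big|\overset{\mathbb P}{\longrightarrow}0 .$$
This implies the same approximation without conditioning.

**Lemma 2.1.** *Assume (A1)–(A4). Let $b$ be deterministic, possibly depending on $m$, with $\|b\|_\infty\le\sqrt m$. Put $\xi_i=g(\varepsilon_i)Z_i/\sigma$. If*
$$G_m=\sup_{1\le k\le T_m}\frac1{z_k}\Big\|\sum_{i=m+1}^{m+k}\xi_i-\frac km\sum_{i=1}^m\xi_i+\frac{kb}{\sqrt m}\Big\|_\infty+o_{\mathbb P}(\ell^{-2}), \tag{2.4}$$
*then $G_m\approx Q_m(b)$. Moreover, $\sup_x\mathbb P(|Q_m(b)-x|\le\ell^{-2})\to0$.*

## 3. Test statistics

### 3.1. Test statistic based on the expectile residuals

With $\widehat\varepsilon_i=Y_i-X_i^\top\widehat\beta_m$, the statistic of Ciuperca (2020) is
$$\Gamma(m,k,\gamma)=\frac1{\sigma z_k}\Big\|\Omega_m^{-1/2}\sum_{i=m+1}^{m+k}g(\widehat\varepsilon_i)X_i\Big\|_\infty .$$
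It is undefined for $p>m$. Under (A1) and (A2), it is defined with probability tending to one.

**Theorem 3.1.** *Under (A1)–(A4) and $H_0$,*
$$\sup_{1\le k\le T_m}\Gamma(m,k,\gamma)\approx Q_m(b_m),$$
*with $b_m$ as in Proposition 2.1. In particular, if $\tau=1/2$ or the law of $X$ is symmetric, the approximation by $Q_m(0)$ holds over the whole range (A2).*

For fixed $p$ we have $b_m\to0$, and we recover the limit of Ciuperca (2020). By (2.3), $b_m$ can be replaced by the explicit vector $b_m^0$ when $p\le m^{2/3}/\ell^c$.

Fix $\alpha\in(0,1)$ and let $c_{m,\alpha}$ be the $(1-\alpha)$-quantile of $Q_m(0)$. The stopping time and its false alarm probability are
$$\widehat k_m=\inf\{k\le T_m:\Gamma(m,k,\gamma)>c_{m,\alpha}\},\qquad \alpha_m=\mathbb P_{H_0}(\widehat k_m<\infty).$$
The next theorem determines when the drift affects this probability.

**Theorem 3.2.** *Assume (A1)–(A4) and $H_0$.*

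*(i) If $p=O(\sqrt{m\log m})$, the following statements are equivalent:*

- $\sup_k\Gamma(m,k,\gamma)\approx Q_m(0)$;
- $\alpha_m\to\alpha$;
- $x_m:=\sqrt{L_m}\,\|b_m^0\|_\infty-\sqrt{\log m}\to-\infty$.

*They hold for every design when $p=o(\sqrt{m\log m})$.*

*(ii) Let $\tau\ne1/2$. Suppose that the first variable is the constant $1$, that the others are centred, and that $\operatorname{Var}\|Z\|^2=O(p)$. Then, over the whole range (A2),*
$$|\kappa|\sqrt{L_m}\,\frac p{\sqrt m}-\sqrt{\log m}\to x\in[-\infty,\infty]\quad\Longrightarrow\quad\alpha_m\to\alpha+(1-\alpha)\Phi(x).$$

The variance condition holds, for instance, when $Z$ has independent coordinates. In case (ii), the critical dimension is
$$p_m^{\rm crit}=\frac1{|\kappa|}\sqrt{\frac{m\log m}{L_m}}, \tag{3.1}$$
and the transition has width of order $\sqrt m$.

The limits of $\alpha_m$ are unchanged if $\sigma^2$ is replaced by $\widehat\sigma^2=m^{-1}\sum_{i\le m}g(\widehat\varepsilon_i)^2$. Indeed, $g$ is Lipschitz and $\mathbb E\varepsilon^4<\infty$, so $\widehat\sigma-\sigma=O_{\mathbb P}(\eta\ell^c)$. Since $c_{m,\alpha}=O(\sqrt\ell)$, the threshold moves by $o_{\mathbb P}(\ell^{-2})$.

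Under $H_1$, let $\Delta=\Omega^{1/2}(\beta^1-\beta^0)$ and $\theta_m=\|\Delta\|^2/\|\Delta\|_1$. We require that, for a constant $c_0>0$,
$$k-k_m^0\ge c_0(m+k)\quad\text{for some integer }k=k_m\le T_m. \tag{3.2}$$
If $T_m=\infty$, this holds for every change time, with $k=m+2k_m^0$.

**Theorem 3.3.** *Assume (A1)–(A4), $H_1$ and (3.2). If*
$$\frac{\sqrt m\,\theta_m}{\sqrt{\log(2p)}+\|b_m\|_\infty}\to\infty,$$
*then $\mathbb P(\widehat k_m<\infty)\to1$.*

For fixed $p$ and $\Omega$, this is the condition $\sqrt m\|\beta^1-\beta^0\|\to\infty$ of Ciuperca (2020).

### 3.2. Test statistic based on the adaptive LASSO expectile residuals

For a constant $\varphi>0$, let $\widehat\beta_m^*$ minimize
$$\sum_{i=1}^m\rho_\tau(Y_i-X_i^\top\beta)+m\lambda_m\sum_{j=1}^p|\widehat\beta_{m,j}|^{-\varphi}|\beta_j|. \tag{3.3}$$
Let $\widehat{\mathcal A}$ and $\mathcal A^0$ be the supports of $\widehat\beta^*_m$ and $\beta^0$, and put $p_0=|\mathcal A^0|$. The second statistic of Ciuperca (2020), denoted $\Gamma^*(m,k,\gamma)$, is obtained from $\Gamma$ by using the residuals of $\widehat\beta_m^*$ and restricting $X_i$ and $\Omega_m$ to $\widehat{\mathcal A}$.

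**(A5)** The eigenvalues of $\Omega$ lie in $[1/K,K]$, $p_0\ge1$, and $|\beta_j^0|\ge1/K$ on $\mathcal A^0$. Moreover,
$$\sqrt{mp_0}\,\ell^2\lambda_m\to0,\qquad (m/p)^{(\varphi+1)/2}\lambda_m\to\infty .$$

If $p\le m^{1-\nu}$ with $\nu>0$, the last two conditions hold for $\lambda_m=1/m$ and $\varphi>2/\nu-1$.

**Theorem 3.4.** *Under (A1)–(A5) and $H_0$, $\mathbb P(\widehat{\mathcal A}=\mathcal A^0)\to1$. Theorems 3.1 and 3.2 hold for $\Gamma^*$, with $X$ and $p$ replaced by $X_{\mathcal A^0}$ and $p_0$.*

### 3.3. Test statistic based on cross-fitted residuals

The drift can be removed by cross-fitting, a device we take from Chernozhukov et al. (2018). Split $\{1,\dots,m\}$ into sets $\mathcal I_1,\mathcal I_2$ of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. Let $\widehat\beta^{(r)}$ and $\Omega^{(r)}$ be the expectile estimator and the averaged Gram matrix computed on the half other than $\mathcal I_r$. Put
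$$\psi_i^{(r)}=\sigma^{-1}(\Omega^{(r)})^{-1/2}g(Y_i-X_i^\top\widehat\beta^{(r)})X_i,$$
$$\Gamma^\times(m,k,\gamma)=\frac1{z_k}\Big\|\sum_{r=1}^2\Big(\frac{m_r}m\sum_{i=m+1}^{m+k}\psi_i^{(r)}-\frac km\sum_{i\in\mathcal I_r}\psi_i^{(r)}\Big)\Big\|_\infty .$$

**Theorem 3.5.** *Assume (A1)–(A4). Under $H_0$,*
$$\sup_{1\le k\le T_m}\Gamma^\times(m,k,\gamma)\approx Q_m(0).$$
*Under $H_1$ and (3.2), if $\sqrt m\,\theta_m/\sqrt{\log(2p)}\to\infty$, this supremum exceeds $c_{m,\alpha}$ with probability tending to one.*

## 4. An example

Take the error density $e^{-(x+1.5)}1_{x>-1.5}$ from the simulations of Ciuperca (2020). Direct integration gives, to three decimals,
$$\tau=0.764,\quad \mu=0.707,\quad\sigma=1.105,\quad\mathbb E|g(\varepsilon)|=0.682,\quad\kappa=0.461 .$$
With standard Gaussian variables and no intercept, the test based on $\Gamma$ has asymptotic size $\alpha$ over the whole range (A2).

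Adding an intercept changes this. By (3.1), the critical dimension is about $2.17\sqrt{m\log m}$ for $T_m=\infty$, and about $3.07\sqrt{m\log m}$ for $T_m=m$. If $p$ exceeds it by a fixed factor, the false alarm probability tends to one. The test based on $\Gamma^\times$ has asymptotic size $\alpha$ in both models.

## 5. Proofs

We first recall three tools.

**Martingale inequality.** For martingale differences $D_i\in\mathbb R^n$ and $r\ge2$, one has $\mathbb E\|\sum D_i\|_r^2\le(r-1)\sum\mathbb E\|D_i\|_r^2$ (see Pinelis, 1994). Taking $r=\ell$ gives, for $n\le m^2$,
$$\mathbb E\Big\|\sum_i D_i\Big\|_\infty^2\le C\ell\sum_i\mathbb E\|D_i\|_\infty^2. \tag{5.1}$$
Let $F$ be a function of independent variables, and let $F_i$ not depend on the $i$-th one. The $i$-th Doob differences of $F$ and $F-F_i$ coincide, so
$$\mathbb E\|F-\mathbb EF\|_\infty^2\le C\ell\sum_i\mathbb E\|F-F_i\|_\infty^2. \tag{5.2}$$
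The sequence $z_k$ is increasing, and $k/z_k^2=(k/m)^{1-2\gamma}(1+k/m)^{2\gamma-2}$. For i.i.d. centred vectors $\zeta_i$, Doob's inequality on dyadic blocks and (5.1) therefore give
$$\mathbb E\sup_{k\ge k_1}z_k^{-2}\Big\|\sum_{i\le k}\zeta_i\Big\|_\infty^2\le C\ell\min(1,m/k_1)\,\mathbb E\|\zeta_1\|_\infty^2. \tag{5.3}$$
We also have $k/z_k=\sqrt m\,t_k^{1-\gamma}$, $z_k\ge m^{1/2-\gamma}$ and $\sum_kz_k^{-2}\le C$.

**Covariance inequality** (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $V_1,\dots,V_n\in\mathbb R^p$ be i.i.d. with bounded sub-Gaussian norm. With probability at least $1-2e^{-x^2/C}$,
$$\Big\|\sum_{i\le n}(V_iV_i^\top-\mathbb EV_iV_i^\top)\Big\|\le C\big(\sqrt{n(p+x^2)}+p+x^2\big).$$

**Nazarov's inequality** (Chernozhukov, Chetverikov and Kato, 2017). Let $V\in\mathbb R^n$ be centred Gaussian, with all variances at least $v^2>0$. For $y\in\mathbb R^n$ and $u>0$, with coordinatewise inequalities,
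$$\mathbb P(V\le y+u)-\mathbb P(V\le y)\le u(\sqrt{2\log n}+2)/v.$$

### 5.1. Leave-one-out lemmas

**Truncation.** Replace each historical error exceeding $m^{1/4}$ in absolute value by an independent draw from the law of $\varepsilon$ given $|\varepsilon|\le m^{1/4}$. Since $m\mathbb P(|\varepsilon|>m^{1/4})\to0$, nothing is replaced with probability tending to one.

We use these modified errors until the end of the proof of Proposition 2.1, while $M,\mu,\sigma,\kappa$ keep their original definitions. The modified errors are i.i.d., with uniformly bounded density and fourth moment. The modification changes $\mathbb Eh(\varepsilon_i)$ by $O(1/m)$. It changes the expectation of any $1$-Lipschitz function of $\varepsilon_i$ by at most $Cm^{-3/4}$.

**Notation.** For $I\subset\{1,\dots,m\}$ with $|I|\le2$, sums over $j\notin I$ run within $\{1,\dots,m\}$. Put
$$S_I=\frac1m\sum_{j\notin I}Z_jZ_j^\top,\qquad A_I=(\Omega^{1/2}S_I\Omega^{1/2})^{-1/2}\Omega^{1/2},$$
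$$\delta_I=\arg\min_v\sum_{j\notin I}\rho_\tau(\varepsilon_j-Z_j^\top v),\qquad e_j^I=\varepsilon_j-Z_j^\top\delta_I,\qquad H_I=\frac1m\sum_{j\notin I}h(e_j^I)Z_jZ_j^\top .$$
If the spectrum of $S_I$ is not contained in $[1/2,2]$, set instead $A_I=0$, $\delta_I=0$ and $H_I=\mathrm{Id}$. Then $\|A_I\|\le\sqrt2$ and $\|H_I^{-1}\|\le C$ always. We omit the index $\emptyset$ and write $i$ for $\{i\}$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-r})$ for every $r$. We write $U\preceq V$ if $U\le C\ell^cV$ w.o.p. These statements will be uniform in the observation indices, so they hold for all indices simultaneously. Only finitely many exponents $c$ occur, and they do not depend on $a$. We take $a$ so large that $\eta\ell^{c+3}\to0$ for each of them.

Let $Z_{\mathcal G}$ be the matrix with rows $Z_j^\top$, $j\in\mathcal G$. The covariance inequality gives
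$$\|S_I-\mathrm{Id}\|\preceq\eta,\qquad\Big\|\frac1m\sum_{j\notin I}h(\varepsilon_j)Z_jZ_j^\top-\mu\,\mathrm{Id}\Big\|\preceq\eta,\qquad\|Z_{\mathcal G}\|^2\preceq p+|\mathcal G|. \tag{5.4}$$
The last bound holds simultaneously for all $\mathcal G\subset\{1,\dots,m\}$, by a union bound with $x=\ell|\mathcal G|^{1/2}$. If a matrix $B$ has at most $m$ rows and is independent of $Z_i$, then (A1) gives
$$\|BZ_i\|_\infty\preceq\|B\|. \tag{5.5}$$

Whenever $I$ and $J$ appear together, $J=I\cup\{i\}$ with $i\notin I$ and $|J|\le2$. We then write
$$d=\delta_I-\delta_J,\qquad d_j=Z_j^\top d=e_j^J-e_j^I,\qquad s=|e_i^I| .$$

**Lemma 5.1.** *We have $\|A_I-\mathrm{Id}\|\preceq\eta$. Simultaneously for all $x$,*
$$\|(A_I-A_J)x\|_\infty\preceq\sqrt p\,\|x\|/m .$$
*If $x$ is a function of the observations other than $i$, the factor $\sqrt p$ can be omitted.*

**Proof.** Rescale $X$ so that the smallest eigenvalue of $\Omega$ is $1$, and work on the event that $S_I$ and $S_J$ have spectrum in $[1/2,2]$. Let $P_I=\Omega^{1/2}S_I\Omega^{1/2}$ and $R_I(u)=(P_I+u)^{-1}\Omega^{1/2}$. Then
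$$A_I=\frac1\pi\int_0^\infty u^{-1/2}R_I(u)\,du,\qquad\|\Omega^{1/2}R_I(u)\|=\|(S_I+u\Omega^{-1})^{-1}\|\le2 .$$
Since $R_I(u)=(P_I+u)^{-1}P_I^{1/2}A_I$,
$$\|R_I(u)\|\le f(u):=\sqrt2\max_{1/2\le\lambda\le2m^K}\frac{\sqrt\lambda}{\lambda+u}.$$
Splitting the integral at $1/2$ and $2m^K$ shows that $\int_0^\infty u^{-1/2}f(u)\,du\le C\ell$.

The first claim now follows from (5.4) and the resolvent identity
$$R_I(u)-(\Omega+u)^{-1}\Omega^{1/2}=R_I(u)(\mathrm{Id}-S_I)\,\Omega(\Omega+u)^{-1}.$$
Next, the Sherman–Morrison formula gives
$$\|(A_I-A_J)x\|_\infty\le\frac1m\int_0^\infty u^{-1/2}\,\|R_J(u)Z_i\|_\infty\,|Z_i^\top\Omega^{1/2}R_J(u)x|\,du .$$
Let $q=\lceil\ell^2\rceil$ and condition on the observations other than $i$. If $x$ is then fixed, the last two factors have $L^{2q}$ norms at most $C\sqrt q f(u)$ and $C\sqrt q\|x\|$. By Minkowski's inequality, the right side has $L^q$ norm at most $Cq\ell\|x\|/m$. Markov's inequality gives the third claim.

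For arbitrary $x$, bound the last factor by $2\|Z_i\|\|x\|\preceq\sqrt p\|x\|$ and treat the remaining integral in the same way. ∎

**Lemma 5.2.**

*(a) $\|\delta_I\|\preceq\eta$.*

*(b) $\|d\|\preceq\sqrt p\,s/m$ and $|e_i^I-\varepsilon_i|\preceq\eta(1+|\varepsilon_i|)$. W.o.p., $s\le1+|\varepsilon_i|$ and $h(e_i^I)=h(e_i^J)$.*

*(c) $\|H_i-\mu\,\mathrm{Id}\|\preceq\eta$.*

*(d) Simultaneously for all $u\ge0$, $\#\{j\notin I:|e_j^I|\le u\}\preceq1+mu$.*

**Proof.** Below, $\bar H$ denotes a matrix $m^{-1}\sum_j\omega_jZ_jZ_j^\top$ whose weights are difference quotients of $g$. Its inverse is positive definite and bounded.

(a) The normal equations give $m\bar H\delta_I=\sum_{j\notin I}g(\varepsilon_j)Z_j$. Each coordinate of a summand has mean $O(m^{-3/4})$. Its $r$-th absolute moment is at most $Cr!(Cm^{1/4})^{r-2}$ for $r\ge2$. By Bernstein's inequality, each coordinate of the sum is $\preceq\sqrt m$ in absolute value, which proves (a). The same identity shows that $\|\delta_I\|\le Cm^{1/4}$ always.

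(b) Subtracting the two systems of normal equations gives
$$\sum_{j\notin J}\{g(e_j^J)-g(e_j^I)\}Z_j=g(e_i^I)Z_i. \tag{5.6}$$
Hence $d=(m\bar H)^{-1}Z_i\,g(e_i^I)$, which bounds $\|d\|$. It also gives $e_i^J=(1+\lambda)e_i^I$ with $0\le\lambda\preceq\eta^2$. Finally, $|e_i^J-\varepsilon_i|\preceq\eta$ by (a) and (5.5). These facts prove (b).

(c) By (b), $h(e_j^i)=h(e_j^{\{i,j\}})$ for $j\neq i$, w.o.p. Thus $h(e_j^i)\ne h(\varepsilon_j)$ forces $|\varepsilon_j|\le C\ell^c\eta$. The density is bounded, so the binomial tail bound shows that the number of such $j$ is $\preceq m\eta$. Now apply the last two bounds in (5.4).

(d) Fix a design satisfying the first and last bounds in (5.4). Fix also a set $\mathcal G$ of $q=\lceil\ell^2\rceil$ indices outside $I$, and all errors outside $\mathcal G$.

If the vector $\varepsilon_{\mathcal G}$ changes by $v$, the normal equations show that $\delta_I$ changes by a vector $x$ with $\|x\|\le C\|Z_{\mathcal G}\|\|v\|/m$. Hence $\|Z_{\mathcal G}x\|\le\|v\|/2$, and the residual vector $e^I_{\mathcal G}$ moves by at least $\|v\|/2$.

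The set of values of $\varepsilon_{\mathcal G}$ for which $\|e^I_{\mathcal G}\|_\infty\le u$ therefore has diameter at most $4u\sqrt q$. Its volume, and hence its probability, is at most $(Cu)^q$. The count $N(u)$ in (d) thus satisfies
$$\mathbb E\Big[\binom{N(u)}q\,\Big|\,\mathcal X\Big]\le\frac{(Cmu)^q}{q!}.$$
Since $\binom nq\ge(n/2)^q/q!$ for $n\ge2q$, the event $N(u)\ge\max(2q,2eCmu)$ has conditional probability at most $e^{-q}$. A union bound over $u=1/m,2/m,\dots,1$ and monotonicity complete the proof. ∎

Let $\mathcal F=\{j\notin J:h(e_j^I)\ne h(e_j^J)\}$ and $N=|\mathcal F|$. For $j\in\mathcal F$, we have $|e_j^I|+|e_j^J|=|d_j|$. Since $g(x)=h(x)x$, relation (5.6) can be written
$$mH_Jd=g(e_i^I)Z_i-w,\qquad w=\sum_{j\in\mathcal F}r_jZ_j, \tag{5.7}$$
where $r_j=\{h(e_j^J)-h(e_j^I)\}e_j^I$ and $|r_j|\le2|d_j|$.

**Lemma 5.3.** *We have*
$$N\preceq\sqrt p\,(1+s),\qquad\sum_{j\in\mathcal F}|d_j|\preceq\eta^2(1+s)^2,\qquad\sum_{j\in\mathcal F}d_j^2\preceq\eta^3m^{-1/2}(1+s)^3 .$$

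**Proof.** We start with a crude bound. By Lemma 5.2(b), $\sum_{j\notin J}d_j^2\le2m\|d\|^2\preceq m^{1/2}$. Split $\mathcal F$ according to whether $|e_j^J|\le m^{-1/6}$. Lemma 5.2(d) gives
$$N\preceq m^{5/6}+m^{1/3}\sum_{j\notin J}d_j^2\preceq m^{5/6}.$$
Consequently $\|Z_{\mathcal F}\|^2/m\preceq\eta^2+m^{-1/6}$.

By (5.5),
$$t:=m^{-1}|g(e_i^I)|\max_{j\notin J}|Z_j^\top H_J^{-1}Z_i|\preceq\sqrt p\,s/m .$$
Put $D^2=\sum_{j\in\mathcal F}d_j^2$. Relation (5.7) gives $D\le\sqrt N\,t+Cm^{-1}\|Z_{\mathcal F}\|^2D$. Hence $D\le2\sqrt N\,t$ w.o.p.

At least half of the indices in $\mathcal F$ then satisfy $|e_j^J|\le|d_j|\le3t$. A second use of Lemma 5.2(d) yields $N\preceq1+mt$. The three claims follow, since $\sum_{\mathcal F}|d_j|\le2Nt$ and $D^2\le4Nt^2$. ∎

Let $\mathcal H(v)=-\nabla M(v)=\mathbb E[h(\varepsilon-Z^\top v)ZZ^\top]$. The bounded density and (A1) imply
$$2\underline c\,\mathrm{Id}\le\mathcal H(v)\le2\,\mathrm{Id},\qquad\mathcal H(0)=\mu\,\mathrm{Id},\qquad\|\mathcal H(v)-\mathcal H(v')\|\le C\|v-v'\|. \tag{5.8}$$
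Put $B_I=A_I\mathcal H(\delta_I)H_I^{-1}$. Then $\|B_I\|\le C$, and Lemmas 5.1 and 5.2 give $\|B_i-\mathrm{Id}\|\preceq\eta$.

**Lemma 5.4.** *For $I=\emptyset$ and $J=\{i\}$, the vector $w$ in (5.7) satisfies $\|B_iw\|_\infty\preceq\eta^2(1+\varepsilon_i^2)$.*

**Proof.** We first show that
$$\Lambda:=\max\Big\{\frac{\|B_iZ_j\|_\infty}{1+|e_j^i|}:\ j\ne i,\ |e_j^i|\le m^{1/7}\Big\}\preceq1,$$
where an empty maximum is zero. Take $j$ as in this maximum, and put $J'=\{i,j\}$, $s'=|e_j^i|$ and $y=H_{J'}^{-1}Z_j$. Then
$$B_iZ_j=B_{J'}Z_j+A_{J'}\{\mathcal H(\delta_i)-\mathcal H(\delta_{J'})\}y+(A_i-A_{J'})\mathcal H(\delta_i)y+B_i(H_{J'}-H_i)y .$$
We have $\|y\|\preceq\sqrt p$. In maximum norm, the first term is $\preceq1$ by (5.5). The second is $\preceq\eta^2s'$ by (5.8) and Lemma 5.2(b). The third is $\preceq\eta^2$ by Lemma 5.1.

For the fourth term, let $\mathcal F'$ be the set of sign changes for the pair $(\{i\},J')$. Then
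$$m(H_{J'}-H_i)=-h(e_j^i)Z_jZ_j^\top+\sum_{n\in\mathcal F'}\{h(e_n^{J'})-h(e_n^i)\}Z_nZ_n^\top .$$
By Lemma 5.3, $|\mathcal F'|\preceq\sqrt p(1+s')$, and every $n\in\mathcal F'$ satisfies
$$|e_n^i|\preceq m^{-1/4}(1+s')^{3/2}\le Cm^{-1/28}.$$
These indices therefore enter the maximum defining $\Lambda$, and $\|B_iZ_n\|_\infty\le2\Lambda$. Moreover, $|Z_j^\top y|\preceq p$, and $|Z_n^\top y|\preceq\sqrt p$ for all $n\notin J'$ by (5.5). The fourth term is thus $\preceq\eta^2(1+s')\Lambda$.

Dividing by $1+s'$ and maximizing over $j$ gives $\Lambda\preceq1+\eta^2\Lambda$. By (A2), $\Lambda\preceq1$.

Return to the pair $(\emptyset,\{i\})$. Since $s\le1+m^{1/4}$, Lemma 5.3 gives $|e_j^i|\le|d_j|\preceq m^{1/8}$ on $\mathcal F$. So these indices also enter $\Lambda$. Hence, w.o.p.,
$$\|B_iw\|_\infty\le2\Lambda\sum_{j\in\mathcal F}(|d_j|+d_j^2)\preceq\eta^2(1+s)^2 .\qquad∎$$

### 5.2. Proofs of the results of Section 2

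**Proof of Proposition 2.1.** The first assertion follows from Lemmas 5.1 and 5.2(a). Put
$$F_I=A_IM(\delta_I)+\frac1m\sum_{j\notin I}g(\varepsilon_j)Z_j,\qquad b_m=\frac{\sqrt m}\sigma\,\mathbb EF .$$
Every variable integrated below has moments bounded by powers of $m$. The exceptional events in $\preceq$ therefore contribute negligibly to expectations.

*Concentration.* By (5.7), with $I=\emptyset$ and $J=\{i\}$,
$$\begin{aligned}F-F_i={}&(A-A_i)M(\delta)+A_i\{M(\delta)-M(\delta_i)+\mathcal H(\delta_i)d\}\\&+\frac1m\big[\{g(\varepsilon_i)-g(e_i)\}Z_i+g(e_i)(\mathrm{Id}-B_i)Z_i+B_iw\big].\end{aligned}$$
In the first term, write $M(\delta)=M(\delta_i)+\{M(\delta)-M(\delta_i)\}$. Lemmas 5.1 and 5.2 show that its maximum norm is $\preceq(\eta+\eta^2s)/m$. By (5.8), the second term has norm at most $C\|d\|^2\preceq\eta^2s^2/m$. By Lemma 5.2(b), (5.5) and Lemma 5.4, the square bracket has maximum norm $\preceq\eta(1+\varepsilon_i^2)$. Thus
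$$\|F-F_i\|_\infty\preceq\eta(1+\varepsilon_i^2)/m. \tag{5.9}$$
As $\mathbb E\varepsilon_i^4\le C$, inequality (5.2) gives $m\,\mathbb E\|F-\mathbb EF\|_\infty^2\le C\ell^c\eta^2$. This proves (2.2).

*The mean.* Take $i=1$ and let
$$V=A_1Z_1g(e_1^{\{1\}})-AZ_1g(e_1).$$
The normal equations give $A\sum_jZ_jg(e_j)=0$. By exchangeability, the second term of $V$ has mean zero. Observation $1$ is independent of $(A_1,\delta_1)$, so the first term has mean $\mathbb E[A_1M(\delta_1)]$, up to a truncation error $O(m^{-3/4})$. Together with (5.9), this gives
$$\|\mathbb EF-\mathbb EV\|_\infty\le Cm^{-3/4}.$$
By Lemma 5.2(b), w.o.p.,
$$V=A_1Z_1h(e_1)\,Z_1^\top d+(A_1-A)Z_1g(e_1).$$
Relations (5.5) and (5.7), with Lemmas 5.2(c) and 5.3, give
$$\Big|Z_1^\top d-\frac{\|Z_1\|^2g(e_1)}{m\mu}\Big|\preceq\eta^3s+\frac{\sqrt p}m\sum_{j\in\mathcal F}|d_j|\preceq\eta^3(1+\varepsilon_1^2).$$
We also have $\|Z_1\|_\infty\preceq1$, $\|(A_1-\mathrm{Id})Z_1\|_\infty\preceq\eta$ and $\|(A_1-A)Z_1\|_\infty\preceq\eta^2$. The functions $g$ and $hg$ are Lipschitz. Hence
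$$\Big\|V-\frac{h(\varepsilon_1)g(\varepsilon_1)}{m\mu}Z_1\|Z_1\|^2-g(\varepsilon_1)(A_1-A)Z_1\Big\|_\infty\preceq\eta^3(1+\varepsilon_1^2).$$
The last term inside the norm has mean $O(m^{-3/4})$, because $A_1-A$ depends only on the design. Taking expectations and multiplying by $\sqrt m/\sigma$ proves (2.3).

*The special cases.* If $X$ is symmetric, then $M$ is odd. Changing the sign of every $Z_j$ preserves $A$ and changes the signs of $\delta$ and $F$. Hence $\mathbb EF=0$.

If $\tau=1/2$, then $M(v)=-v$ and $F=(\mathrm{Id}-AS^{-1})m^{-1}\sum_j\varepsilon_jZ_j$, where $AS^{-1}$ is read as zero when $A=0$. Since $|\mathbb E\varepsilon_j|\le Cm^{-3/4}$, we get $\|b_m\|\le Cm^{-1/4}$. Thus $b_m$ can be replaced by $0$. ∎

From now on the errors are the original ones.

**Proof of Lemma 2.1.** Let $n=\min(T_m,m^3)$. Let $G'$ be the supremum in (2.4) restricted to $k\le n$. Let $Q'$ be the supremum defining $Q_m(b)$ restricted to $t_1,\dots,t_n$.

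*Reduction to a finite grid.* The vector in (2.4), divided by $z_k$, is
$$z_k^{-1}\sum_{i=m+1}^{m+k}\xi_i+t_k^{1-\gamma}\Big(b-m^{-1/2}\sum_{i\le m}\xi_i\Big).$$
For $k\ge m^3$, the first term is uniformly $O_{\mathbb P}(\ell/m)$ by (5.3), and $1-t_k\le m^{-2}$. Hence $G_m-G'=o_{\mathbb P}(\ell^{-2})$.

For a scalar Wiener process,
$$\mathbb E|W(t)/t^\gamma-W(u)/u^\gamma|^2\le2|t-u|^{1-2\gamma}.$$
By the theorems of Kolmogorov and Fernique, $W(t)/t^\gamma$ is Hölder of order $(1-2\gamma)/4$ on $[0,1]$, and its Hölder norm has Gaussian tails. The largest of $p$ such norms is $O_{\mathbb P}(\sqrt\ell)$. The grid has mesh at most $1/m$ in $[0,L_m]$, and $t^{1-\gamma}b$ varies by at most $m^{\gamma-1/2}$ on each cell. Hence $Q_m(b)-Q'=o_{\mathbb P}(\ell^{-2})$.

*Anti-concentration.* Define $t_*$ by $t_*^{1/2-\gamma}=1/\ell$. By Brownian scaling, the terms of $Q'$ with $t_k<t_*$ are at most
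$$\|b\|_\infty/\ell+O_{\mathbb P}(\ell^{-1/2})=o_{\mathbb P}(1+\|b\|_\infty).$$
By (A4), $t_n$ is bounded away from zero. Considering $k=n$ and a coordinate maximizing $|b_j|$ shows that $(1+\|b\|_\infty)/Q'=O_{\mathbb P}(1)$.

With probability tending to one, the maximum is therefore attained at some $t_k\ge t_*$. At those points all variances are at least $\ell^{-2}$. Nazarov's inequality gives
$$\sup_x\mathbb P(|Q'-x|\le4\ell^{-2})\le C\ell^{-1/2}+o(1). \tag{5.10}$$

*Gaussian approximation.* The variable $G'$ is a maximum of $2pn$ affine functions of the $\xi_i$. For any $x$, there is a smooth function $f$ on $\mathbb R^{2pn}$ with
$$1\{\max_r y_r\le x\}\le f(y)\le1\{\max_r y_r\le x+\ell^{-2}\},$$
whose absolute partial derivatives of orders two and three sum to at most $C\ell^8$. To obtain it, compose a smooth step function with $\lambda^{-1}\log\sum_re^{\lambda y_r}$, where $\lambda=2\ell^2\log(2pn)$. The absolute partial derivatives of this last function, of orders one, two and three, sum to at most $1$, $2\lambda$ and $6\lambda^2$.

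Given $\mathcal X$, replace the variables $g(\varepsilon_i)/\sigma$ one at a time by standard normal variables. The first two moments agree. By Taylor's formula, the expectation of $f$ changes by at most
$$C\ell^8\Big(m^{-3/2}\sum_{i\le m}\|Z_i\|_\infty^3+\sum_{k\le n}z_k^{-3}\|Z_{m+k}\|_\infty^3\Big)=O_{\mathbb P}(\ell^cm^{\gamma-1/2}).$$
For $k\le k'$, the resulting Gaussian vectors have conditional cross-covariance
$$\frac1{z_kz_{k'}}\Big(\sum_{i=m+1}^{m+k}Z_iZ_i^\top+\frac{kk'}{m^2}\sum_{i\le m}Z_iZ_i^\top\Big).$$
Apply (5.1) and (5.3) to $Z_iZ_i^\top-\mathrm{Id}$. Uniformly in $k,k'$ and in the entries, this matrix equals
$$t_k(t_kt_{k'})^{-\gamma}\,\mathrm{Id}+O_{\mathbb P}(\ell^cm^{\gamma-1/2}).$$
The leading term is the cross-covariance of $W_p(t_k)/t_k^\gamma$ and $W_p(t_{k'})/t_{k'}^\gamma$.

By Gaussian interpolation, passing to this covariance changes the expectation of $f$ by at most $C\ell^8$ times the largest entrywise difference. All these bounds are uniform in $x$. With (5.10) and the first step, they prove the lemma. ∎

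### 5.3. Proofs of the results of Section 3

**Proof of Theorem 3.1.** For $i>m$, let
$$\zeta_i=Ag(\varepsilon_i-Z_i^\top\delta)Z_i-g(\varepsilon_i)Z_i-AM(\delta).$$
Given the historical data, these vectors are i.i.d. and centred. On the event $\|A-\mathrm{Id}\|+\|\delta\|\le1$, assumption (A1) and the Lipschitz property of $g$ bound the conditional mean of $\|\zeta_i\|_\infty^2$ by $C\ell(\|A-\mathrm{Id}\|+\|\delta\|)^2$. By (5.3),
$$\sup_kz_k^{-1}\Big\|\sum_{i=m+1}^{m+k}\zeta_i\Big\|_\infty=O_{\mathbb P}(\eta\ell^c)=o_{\mathbb P}(\ell^{-2}). \tag{5.11}$$
Moreover,
$$\Omega_m^{-1/2}\sum_{i=m+1}^{m+k}g(\widehat\varepsilon_i)X_i=\sigma\sum_{i=m+1}^{m+k}\xi_i+kAM(\delta)+\sum_{i=m+1}^{m+k}\zeta_i .$$
Insert (2.2), and use $k/z_k\le\sqrt m$. This gives (2.4) for $G_m=\sup_k\Gamma(m,k,\gamma)$ and $b=b_m$. By (2.3), $\|b_m\|_\infty=o(\sqrt m)$, so Lemma 2.1 applies. ∎

**Proof of Theorem 3.2.** Let $W^{(j)}$ be the coordinates of $W_p$, and put
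$$q_j(v)=\sup_{0<t\le1}|W^{(j)}(t)+tv|/t^\gamma .$$
By scaling, $Q_m(b)$ has the law of $L_m^{1/2-\gamma}\max_jq_j(\sqrt{L_m}\,b_j)$. We need two facts about $q_j$.

First, for large $x$,
$$1-\Phi(x)\le\mathbb P(q_j(0)>x)\le3e^{-x^2/2}. \tag{5.12}$$
The lower bound comes from $t=1$. For the upper bound, choose $t'<1$ such that $t^\gamma\ge(1+t)/2$ on $[t',1]$. The probability that $|W(t)|$ ever crosses the line $x(1+t)/2$ is at most $2e^{-x^2/2}$. On $(0,t']$ the variance of $W(t)/t^\gamma$ is at most $(t')^{1-2\gamma}<1$, so Gaussian concentration gives a tail $o(e^{-x^2/2})$.

It follows from (5.12) that $c_{m,\alpha}=O(\sqrt{\log(2p)})$. If $p\to\infty$, it also follows that $\max_jq_j(0)=\sqrt{2\log p}+o_{\mathbb P}(1)$.

Second, almost surely,
$$q_j(v)-|v|\to\pm W^{(j)}(1)\quad\text{as }v\to\pm\infty. \tag{5.13}$$
Indeed, the supremum over $t\le1-u$ is at most $q_j(0)+(1-u)^{1-\gamma}|v|$, and the path is continuous at $1$.

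(i) Here $\|b_m-b_m^0\|_\infty=o(\ell^{-3})$ and $\|b_m^0\|\le C\sqrt\ell$. We may argue along subsequences. If $p\le\sqrt m/\ell^3$, then $\|b_m\|_\infty=O(\ell^{-3})$, and all three statements hold by Theorem 3.1 and Lemma 2.1.

Otherwise $\sqrt{2\log p}=\sqrt\ell+o(1)$, and so $L_m^{\gamma-1/2}c_{m,\alpha}=\sqrt\ell+o(1)$. Put
$$v=\sqrt{L_m}\,b_m^0,\qquad \mathcal J=\{j:|v_j|>\ell^{-3}\},\qquad U=\max_{j\in\mathcal J}q_j(v_j).$$
Then $|\mathcal J|\le C\ell^7=o(p)$. By Lemma 2.1, we may replace $b_m$ by $b_m^0$ and set the drifts outside $\mathcal J$ to zero.

Let $\Psi_m$ be the distribution function of $\max_{j\le p}q_j(0)$. The maximum over $j\notin\mathcal J$ has distribution function $\Psi_m^{1-|\mathcal J|/p}=\Psi_m+o(1)$. By independence, uniformly in $y$,
$$\mathbb P\big(L_m^{\gamma-1/2}Q_m(b_m)\le y\big)=\Psi_m(y)\,\mathbb P(U\le y)+o(1). \tag{5.14}$$
By (5.12), the indices with $|v_j|\le\sqrt\ell/2$ contribute at most $\sqrt\ell/2+O_{\mathbb P}(\sqrt{\log\ell})$ to $U$. Only boundedly many indices remain, since $\|v\|\le C\sqrt\ell$, and (5.13) applies to them.

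If $x_m\to-\infty$, then $U-\sqrt\ell\to-\infty$ in probability. As $\Psi_m$ concentrates at $\sqrt\ell$, the right side of (5.14) is $\Psi_m(y)+o(1)$. This gives the first statement, which implies the second.

If instead $x_m\to x>-\infty$ along a subsequence, take $t=1$ in the coordinate with the largest drift. Then (5.14) gives, along that subsequence,
$$\liminf\alpha_m\ge\alpha+(1-\alpha)\Phi(x)>\alpha .$$
This proves the equivalence. The last claim of (i) follows from $\|b^0_m\|\le Cp/\sqrt m$.

(ii) The first coordinate of $Z$ is $1$, and the others are centred with variance one. Hence $b^0_{m,1}=\kappa p/\sqrt m$, while for $j\ge2$,
$$|b^0_{m,j}|\le|\kappa|\big(\operatorname{Var}\|Z\|^2/m\big)^{1/2}=o(1).$$
Suppose first that $p=O(\sqrt{m\ell})$. The case $x=-\infty$ is covered by (i). If $x>-\infty$, then $U=|v_1|\pm W^{(1)}(1)+o_{\mathbb P}(1)$, and (5.14) gives the stated limit.

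Suppose next that $p/\sqrt{m\ell}\to\infty$. Then $x=\infty$. By (2.3), $|b_{m,1}|=(1+o(1))|\kappa|p/\sqrt m$, which is of larger order than $\sqrt\ell$. Theorem 3.1 gives $\alpha_m\to1$.

Every subsequence has a further subsequence of one of these two kinds, which completes the proof. ∎

**Proof of Theorem 3.3.** Take $k$ from (3.2), and put $u=\Delta/\|\Delta\|_1$. Then $\|u\|\le\|u\|_1=1$ and $\|u\|\|\Delta\|=\theta_m$. We have
$$\sigma z_k\Gamma(m,k,\gamma)\ge\sum_{i=m+1}^{m+k}g(\widehat\varepsilon_i)\,u^\top AZ_i .$$
Work on the event $\|A-\mathrm{Id}\|+\|\delta\|\le\underline c/2$. Given the historical data, the right side has variance at most $Ck(1+\theta_m)^2$ and mean
$$k\,u^\top AM(\delta)+(k-k_m^0)\,u^\top A\{M(\delta-\Delta)-M(\delta)\}.$$
By (5.8),
$$u^\top A\{M(\delta-\Delta)-M(\delta)\}\ge(2\underline c-2\|A-\mathrm{Id}\|)\theta_m\ge\underline c\,\theta_m .$$
By (2.2), $\sqrt m\,u^\top AM(\delta)=O_{\mathbb P}(1+\|b_m\|_\infty)$. Finally, (3.2) gives $\sqrt k/C\le z_k\le(m+k)/\sqrt m$. Therefore
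$$\sigma\Gamma(m,k,\gamma)\ge c_0\underline c\sqrt m\,\theta_m-O_{\mathbb P}(1+\theta_m+\|b_m\|_\infty).$$
Since $c_{m,\alpha}=O(\sqrt{\log(2p)})$, the theorem follows. ∎

**Proof of Theorem 3.4.** The normal equations and the identity $\mathbb E\|m^{-1}\sum_{i\le m}g(\varepsilon_i)Z_i\|^2=\sigma^2\eta^2$ give $\|\widehat\beta_m-\beta^0\|=O_{\mathbb P}(\eta)$. The weights in (3.3) are therefore uniformly $O_{\mathbb P}(1)$ on $\mathcal A^0$.

Among vectors supported on $\mathcal A^0$, let $\widetilde\beta$ minimize the unpenalized loss and let $\check\beta$ minimize (3.3). With probability tending to one, the averaged loss is uniformly strongly convex and has a uniformly Lipschitz gradient. Comparing the two optimality conditions gives
$$\|\check\beta-\widetilde\beta\|=O_{\mathbb P}(\lambda_m\sqrt{p_0})=o_{\mathbb P}(m^{-1/2}\ell^{-2}). \tag{5.15}$$
Since $\|\widetilde\beta-\beta^0\|=O_{\mathbb P}(\eta)$, the support of $\check\beta$ equals $\mathcal A^0$ with probability tending to one.

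The gradient of the averaged loss vanishes at $\widehat\beta_m$, so its norm at $\check\beta$ is $O_{\mathbb P}(\eta)$. On the other hand, (A5) gives
$$\eta^{-1}\min_{j\notin\mathcal A^0}\lambda_m|\widehat\beta_{m,j}|^{-\varphi}\overset{\mathbb P}{\longrightarrow}\infty .$$
With probability tending to one, $\check\beta$ thus satisfies all the optimality conditions of (3.3), and $\widehat\beta_m^*=\check\beta$.

Apply Proposition 2.1 to the model with variables $X_{\mathcal A^0}$, which satisfies (A1)–(A3). Since $M$ is Lipschitz, (5.15) shows that replacing $\widetilde\beta$ by $\check\beta$ changes the left side of (2.2) by $o_{\mathbb P}(\ell^{-2})$. The proofs of Theorems 3.1 and 3.2 now apply unchanged. ∎

**Proof of Theorem 3.5.** Let $A^{(r)}$ and $\delta^{(r)}$ correspond to the $r$-th fit. By Proposition 2.1, $\|A^{(r)}-\mathrm{Id}\|+\|\delta^{(r)}\|=O_{\mathbb P}(\eta\ell^c)$. Under $H_0$, write
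$$\psi_i^{(r)}=\xi_i+\sigma^{-1}A^{(r)}M(\delta^{(r)})+\zeta_i^{(r)},\qquad i\in\mathcal I_r\ \text{or}\ i>m .$$
The middle term cancels exactly in $\Gamma^\times$.

Given the half used for the $r$-th fit, the $\zeta_i^{(r)}$ are i.i.d. and centred. They satisfy the second moment bound used in the proof of Theorem 3.1. Hence (5.11) holds for them, and (5.1) gives
$$m^{-1/2}\Big\|\sum_{i\in\mathcal I_r}\zeta_i^{(r)}\Big\|_\infty=o_{\mathbb P}(\ell^{-2}).$$
Summing over $r$ yields (2.4) with $b=0$, and Lemma 2.1 gives the first claim.

Under $H_1$, apply the computation in the proof of Theorem 3.3 to each $r$. The terms $u^\top A^{(r)}M(\delta^{(r)})$ cancel, and the centred historical sums contribute $O_{\mathbb P}(1)$ after division by $z_k$. Therefore
$$\sigma\Gamma^\times(m,k,\gamma)\ge c_0\underline c\sqrt m\,\theta_m-O_{\mathbb P}(1+\theta_m),$$
which gives the second claim. ∎

## References

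Bastian, P., Tieplova, D., Dörnemann, N. and Kutta, T. (2026). Change point detection and localization in high-dimensional time series. arXiv:2608.14344.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Chu, C.-S. J., Stinchcombe, M. and White, H. (1996). Monitoring structural change. *Econometrica* 64.

Ciuperca, G. (2020). Real-time detection of a change-point in a linear expectile model. arXiv:2007.15137.

Ciuperca, G., Maciak, M. and Pešta, M. (2024). Real-time changepoint detection in a nonlinear expectile model. *Metrika* 87.

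El Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields* 170.

Gösmann, J., Kley, T. and Dette, H. (2021). A new approach for open-end sequential change point monitoring. *Journal of Time Series Analysis* 42.

Gösmann, J., Stoehr, C., Heiny, J. and Dette, H. (2022). Sequential change point detection in high dimensional time series. *Electronic Journal of Statistics* 16.

Horváth, L., Hušková, M., Kokoszka, P. and Steinebach, J. (2004). Monitoring changes in linear models. *Journal of Statistical Planning and Inference* 126.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Annals of Statistics* 1.

Kirch, C. and Tadjuidje Kamgaing, J. (2015). On the use of estimating functions in monitoring time series for change points. *Journal of Statistical Planning and Inference* 161.

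Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields* 172.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics* 17.

Man, R., Tan, K. M., Wang, Z. and Zhou, W.-X. (2024). Retire: robust expectile regression in high dimensions. *Journal of Econometrics* 239.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.
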